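# Adaptive Importance Sampling without Exploration for Langevin Dynamics with Decreasing Step-Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive importance samplers with regret guarantees force exploration by keeping every sampling probability above a floor. We ask what happens when this floor is deleted from *Avare*, the sampler of El Hanchi and Stephens, which has $\mathcal O(T^{5/6})$ dynamic regret for stochastic gradient Langevin dynamics (SGLD) with step-sizes of order $1/t$. For models that do not interpolate the data, the answer depends on the codimension $k$ of the sets on which individual gradients vanish. Without the floor, the expected dynamic regret is $\mathcal O(\log T)$ if $k\ge3$, can be polynomial if $k=2$, and can be infinite if $k=1$. Both failures disappear if a stored norm may at most halve at each update. The resulting sampler has no floor and uses no knowledge of the problem or of the step-sizes. Its regret is $\mathcal O(T^{1/3})$, $\mathcal O(\log^2T)$ and $\mathcal O(\log T)$ for $k=1$, $k=2$ and $k\ge3$. We prove that all three rates are optimal under bandit feedback.

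## 1 Introduction

Many targets in Bayesian computation have a density proportional to $e^{-f}$ on $\mathbb R^d$, where
$$f(x)=\sum_{i=1}^N f_i(x)$$
has one term per observation. SGLD [1] with importance sampling draws an index $I_t$ from a distribution $p^t$ on $[N]$ and sets
$$x_{t+1}=x_t-\alpha_t\hat g^t+\xi_t,\qquad \hat g^t:=\frac{\nabla f_{I_t}(x_t)}{p^t_{I_t}},\qquad \xi_t\sim\mathcal N(0,2\alpha_tI_d).\tag{1}$$
Write $a_i(x):=\|\nabla f_i(x)\|$, $a_i^t:=a_i(x_t)$ and $S_t:=\sum_ia_i^t$. The second moment of the estimator is $c_t(p^t)$, where $c_t(p):=\sum_i(a_i^t)^2/p_i$. The minimum of $c_t$ is $S_t^2$, attained at $p_i\propto a_i^t$. The dynamic regret is therefore
$$\mathrm{Regret}_D(T):=\sum_{t=1}^Tr_t,\qquad r_t:=c_t(p^t)-S_t^2=\sum_{i=1}^N\frac{(a_i^t-S_tp_i^t)^2}{p_i^t}.\tag{2}$$
Feedback is of bandit type: at time $t$ the sampler learns only $I_t$ and $a^t_{I_t}$.

*Avare* [2] stores the last observed norm of each gradient and minimizes the cost computed from these stored norms, subject to a floor $p_i^t\ge\varepsilon_t$. Its analysis depends on the floor, since the bound for each step contains a factor $1/\varepsilon_t$. But SGLD already randomizes the point at which each norm is observed. Is the floor needed at all?

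We answer this question in terms of the codimension $k$ of the sets $\{\nabla f_i=0\}$. Our contributions are:

- We show that *Avare* without its floor has $\mathcal O(\log T)$ regret when $k\ge3$, and that this fails for $k=1$ and $k=2$.
- We show that damping the updates removes the need for a floor for every $k>0$.
- We prove matching lower bounds for every integer $k$. On the same instances, the floor prescribed in [2] is polynomially suboptimal for $k\le4$.

| Sampler | $k=1$ | $k=2$ | $k=3$ |
|---|---|---|---|
| *Avare* with the floor of [2] | $\Omega(T^{2/3})$ | $\Omega(T^{1/2})$ | $\Omega(T^{1/3})$ |
| No floor | $\infty$ | $\Omega(T^{1/3})$ | $\Theta(\log T)$ |
| No floor, damped | $\Theta(T^{1/3})$ | $\Theta(\log^2T)$ | $\Theta(\log T)$ |
| Any bandit sampler | $\Omega(T^{1/3})$ | $\Omega(\log^2T)$ | $\Omega(\log T)$ |

*Table 1: Worst-case expected dynamic regret under Assumptions 1–4 below, for $\alpha_t\asymp1/t$. The last three rows are the same for all $k\ge3$.*

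We use two assumptions beyond those of [2]: the gradients have no common zero, and no gradient is small on a large set. Some condition of the second kind is unavoidable, because without a floor an index whose stored norm is zero is never drawn again. Section 4 verifies both assumptions for robust regression and for regularized classification. Our proofs rely on the injected noise and do not cover SGD.

## 2 Related work

Importance sampling was cast as a bandit problem in [3, 4, 5], with static regret as the criterion. Dynamic regret is studied in [2], and later for client sampling in [6, 7]. A close relative of *Avare* is analyzed for strongly convex optimization in [8]. All of these methods either restrict the simplex or mix with the uniform distribution. The best published dynamic regret bound that we know for SGLD is the $\mathcal O(T^{5/6})$ of [2]. Non-uniform subsampling for stochastic gradient MCMC has also been studied outside the regret framework [9, 10].

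Stored priorities also drive prioritized experience replay [11], where a constant is added to keep them positive. The damped update we analyze is not new. Brittain et al. [12] introduced it as a heuristic against "priority collapse", and used it together with the additive constant. We prove that in our setting it can replace that constant and is rate-optimal.

For contextual bandits, randomness in the contexts is known to make forced exploration unnecessary [13, 14]. Our question is in the same spirit, but the obstacle is different. Our costs are unbounded, and a wrongly small probability both persists for a long time and eventually causes a large jump of the iterate. The long holding times resemble those of Bouchaud's trap model [15].

## 3 Algorithm

### 3.1 High level ideas

This subsection is heuristic. Suppose that we sample proportionally to the stored norms, and that we store the value $h$ for some index. The entry stays in place for about $1/h$ steps. In that time the squared change of the true norm is about $\min\{1,\alpha/h\}$, and each step costs this amount divided by $h$. Storing $h$ thus commits us to a regret of about
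$$\Phi(h,\alpha):=\min\{h^{-2},\ \alpha h^{-3}\}.\tag{3}$$

Entries above $\alpha^{1/3}$ are refreshed before they become inaccurate. An index with norm $a$ is then drawn at a rate proportional to $a$, and costs $\alpha/a^2$ per step. The function $1/a^2$ is integrable near a zero set of codimension $k$ exactly when $k>2$.

Entries far below $\alpha^{1/3}$ are traps, and a single unlucky observation can create one. If an entry may only shrink by a constant factor per draw, then a deep trap requires many unlucky observations in a row.

### 3.2 Explicit form

Fix $\theta\in[0,1)$ and initial scalars $h_i^1>0$. We use
$$p_i^t:=\frac{h_i^t}{H_t},\qquad H_t:=\sum_{j=1}^Nh_j^t,\qquad h_i^{t+1}:=\begin{cases}\max\{a_i^t,\ \theta h_i^t\}&\text{if }i=I_t,\\ h_i^t&\text{otherwise.}\end{cases}\tag{4}$$
For $\theta=0$ this is *Avare* with $\varepsilon_t=0$. For $\theta>0$ we call the sampler *damped*. Any fixed value, such as $\theta=1/2$, gives the same rates.

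### 3.3 Implementation details

One entry changes per step, and no sorting is needed. A binary tree of partial sums supports sampling and updating in $\mathcal O(\log N)$ time with $\mathcal O(N)$ memory.

## 4 Theory

As in [2], we take $\alpha_t=E/(F+t-1)^\beta$ with $E>0$, $F\ge1$ and $\beta\in(0,1]$. Note that $\alpha_s\le2\alpha_t$ whenever $s\ge t/2$. We start from $x_1\sim\mathcal N(x_0,2\alpha_1I_d)$ for an arbitrary $x_0$. Throughout, $Z$ denotes a standard Gaussian vector.

**Assumption 1** (Bounded gradients). For all $i$ and $x$, $a_i(x)\le G$. We enlarge $G$ so that also $h_i^1\le G$.

**Assumption 2** (Smoothness). Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 3** (No interpolation). There is an $S_0>0$ such that $\sum_ia_i(x)\ge S_0$ for all $x$.

**Assumption 4** (Codimension $k$). There are $K\ge1$ and a real $k>0$ such that, for all $i$, $x$, $u>0$ and $\sigma\in(0,1]$,
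$$\mathbb P\big(a_i(x+\sigma Z)\le u\big)\le K(u/\sigma)^k.$$

The last assumption follows from a rank condition. Proofs omitted from this section are in Appendix A.

**Proposition 1.** *Suppose each $\nabla^2f_i$ is uniformly continuous. Suppose there are $\gamma,\mu>0$ such that $\nabla^2f_i(x)$ has at least $k$ eigenvalues of modulus at least $\mu$ whenever $a_i(x)\le\gamma$. Then Assumption 4 holds with exponent $k$.*

Here are two examples.

- **Robust regression with $k$ outputs.** Let $f_i(x)=\sqrt{1+\|X_ix-y_i\|^2}$, where $X_i\in\mathbb R^{k\times d}$ has rank $k$. A small gradient forces a residual of norm at most one, and then $\nabla^2f_i\succeq2^{-3/2}X_i^\top X_i$. Assumption 3 holds when the equations $X_ix=y_i$ have no common solution.
- **Regularized classification.** Let $f_i$ be a logistic or softmax loss plus $\lambda\sqrt{1+\|x\|^2}$, with $\lambda>0$. By convexity, $a_i\ge\lambda/2$ outside a compact set, and on that set the Hessian is uniformly positive definite. Hence $k=d$. Assumption 3 holds unless all the $f_i$ have the same minimizer.

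Let $\mathcal G_t$ be the history up to and including the draw of $I_{t-1}$, and let $\mathcal F_t$ also contain $x_t$. Then $p^t$ is $\mathcal G_t$-measurable, while $\xi_{t-1}$ is independent of $\mathcal G_t$. We will often use
$$p_i^t\ge\frac{h_i^t}{NG},\qquad \mathbb E\big[\|\hat g^t\|\mid\mathcal F_t\big]\le NG,\qquad \mathbb P(a_i^t\le u\mid\mathcal G_t)\le C\Big(\frac u{\sqrt{\alpha_t}}\Big)^k.\tag{5}$$
Positive constants $c,C$ may depend on $N$, $d$, $\theta$, $h^1$, the step-size parameters and the constants in the assumptions. They never depend on $t$ or $T$.

For the rest of this section, Assumptions 1–4 hold, and either $\theta>0$ or $k\ge3$. Assumption 4 remains true when $k$ is lowered, so we replace $k$ by $\min\{k,3\}$. Define
$$D_t:=\mathbb E\sum_{i=1}^N\frac{(a_i^t-h_i^t)^2}{h_i^t},\qquad J_T:=\sum_{t=1}^TD_t.$$
Each $\mathbb E(h_i^t)^{-2}$ is finite. For $\theta>0$ this holds because $h_i^t\ge\theta^th_i^1$, and for $\theta=0$ it follows from (5). In particular $J_T<\infty$.

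**Lemma 1.** *We have $\mathbb Er_t\le NGD_t$. Moreover, $\hat g^t=b_t+e_t$ with $\|b_t\|\le3NG$, $\mathbb E[e_t\mid\mathcal F_t]=0$ and $\mathbb E\|e_t\|^2\le4NGD_t$.*

So the quantity that bounds the regret also controls the large jumps of the iterates, which lets us bound $J_T$ in terms of itself. We call a quantity depending on $T$ *negligible*, written $\mathsf{negl}$, if for every $\epsilon>0$ it is at most $\epsilon J_T+C_\epsilon$ for all $T$. Constants are negligible, and so is $\sum_{t\le T}\gamma_tD_t$ whenever $\gamma_t\to0$.

The next lemma says that the jumps cannot concentrate the iterates near the zeros of a gradient.

**Lemma 2.** *Let $\delta_t:=\alpha_t\sum_{t/2\le j<t}D_j/(t-j)$. For all large $t$, all $i$ and all $u>0$,*
$$\mathbb P(a_i^t\le u)\le Cu^k+C\delta_t\min\{1,(u/\sqrt{\alpha_t})^k\}.$$
*Furthermore, $\sum_{t\le T}\alpha_t^{-0.55}\delta_t$ is negligible.*

Now fix an index $i$. Let $\tau_1<\tau_2<\cdots$ be the times at which it is drawn, and put $\tau_0:=0$. The observed norms are $A_n:=a_i^{\tau_n}$. The stored values are $Y_0:=h_i^1$ and $Y_n:=\max\{A_n,\theta Y_{n-1}\}$. Following (3), set
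$$\Phi_n:=\Phi(Y_n,\alpha_{\tau_n}),\qquad Q_T:=\mathbb E\sum_{n\ge1:\ \tau_n\le T}\Phi_n<\infty.$$

**Lemma 3.** $\displaystyle\ \mathbb E\sum_{t=1}^T\frac{(a_i^t-h_i^t)^2}{h_i^t}\le CQ_T+\mathsf{negl}.$

To bound $Q_T$, define
$$\rho_k(\alpha):=\begin{cases}\alpha^{(k+1)/3}&\text{if }k<2,\\ \alpha\log(2+1/\alpha)&\text{if }k=2,\\ \alpha&\text{if }k>2.\end{cases}$$

**Lemma 4.** $\ Q_T\le C\sum_{t\le T}\rho_k(\alpha_t)+\mathsf{negl}$.

*Proof outline.* Entries of order at least $\alpha_t^{1/3}$ are counted using Lemma 2. Smaller entries are rare enough when $k\ge3$. When $\theta>0$, their expected charge is a small fraction of the charge of the preceding entry, and is absorbed into the left-hand side. ∎

Our main result follows.

**Theorem 1.** *Let Assumptions 1–4 hold, and suppose that $\theta\in(0,1)$, or that $\theta=0$ and $k\ge3$. Then SGLD (1) with the sampler (4) satisfies, for all $T\ge1$,*
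$$\mathbb E[\mathrm{Regret}_D(T)]\le C\sum_{t=1}^T\rho_k(\alpha_t).$$

*Proof.* Combine Lemmas 3 and 4 and sum over $i$. By the definition of negligibility, $J_T\le C\sum_{t\le T}\rho_k(\alpha_t)+J_T/2+C$. Since $J_T$ is finite, we can rearrange and apply Lemma 1. ∎

**Corollary 1.** *Under the conditions of Theorem 1 with $\beta=1$, the expected dynamic regret is $\mathcal O(T^{(2-k)/3})$ for $k<2$, $\mathcal O(\log^2T)$ for $k=2$, and $\mathcal O(\log T)$ for $k>2$.*

## 5 Lower bounds

The proofs for this section are in Appendix B. Our first result shows that the undamped sampler fails on scalar robust regression.

**Proposition 2.** *Let $N\ge2$ and $\theta=0$, and let Assumptions 1, 2 and 4 hold. If $\nabla f_1$ vanishes on a hyperplane, then $\mathbb Er_t=\infty$ for every $t\ge2$.*

A *bandit sampler* chooses $p^t$ as a function of $(I_s,a^s_{I_s})_{s<t}$ and of a private random seed. It may know the functions $f_i$ and the step-sizes. For an integer $k\ge1$, write $x=(y,z)\in\mathbb R^k\times\mathbb R$ and consider
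$$f_1(x)=-f_2(x)=\sum_{j=1}^k\cos y_j,\qquad f_3(x)=z.\tag{6}$$
This instance satisfies Assumptions 1–3, and it satisfies Assumption 4 with exponent $k$ by Proposition 1. Here $e^{-f}$ is not integrable, but neither Theorem 1 nor the bound of [2] requires integrability. For $k=1$, Proposition 2 applies to (6).

**Theorem 2.** *On the instance (6), the following hold for all large $T$.*

*(a) Every bandit sampler has $\mathbb E[\mathrm{Regret}_D(T)]\ge c\sum_{t\le T}\rho_k(\alpha_t)$.*

*(b) If $k\le4$, every bandit sampler with a floor of order $t^{-\beta/6}$ has $\mathbb E[\mathrm{Regret}_D(T)]=\Omega(T^{1-\beta(k+1)/6})$. This is the floor prescribed for SGLD in [2].*

*(c) If $k=2$, the sampler (4) with $\theta=0$ has $\mathbb E[\mathrm{Regret}_D(T)]\ge cT^{1-2\beta/3}$.*

For integer $k$, the damped sampler is therefore always rate-optimal, and the undamped one is rate-optimal if and only if $k\ge3$. We do not claim that the exponents in (b) and (c) are sharp, and we have not tracked the dependence on $N$ and $d$.

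## Broader Impact

This work is theoretical and reports no experiments. It suggests that damping can replace a tuned exploration schedule in stochastic gradient MCMC, and it shows that using neither can give a gradient estimator of infinite variance.

## Appendix A: Theory

Write $\ell_t:=\alpha_t^{1/3}$. Any fixed initial range of times contributes a constant to the sums below, so we may restrict them to large times. Constants $c,C$ do not depend on the auxiliary parameters $u$, $M$ and $\eta$. Negligible terms may depend on $M$ and $\eta$.

### A.1 Proof of Proposition 1

The case $u>\gamma$ is trivial once $K\ge\gamma^{-k}$, so let $u\le\gamma$. Choose $r\le1$ such that $\nabla^2f_i$ varies by at most $\mu/2$ on sets of diameter $r$. Tile $\mathbb R^d$ by cubes of diameter $r\sigma$.

Suppose a cube contains a point with $a_i\le u$. Let $V$ be spanned by $k$ orthogonal eigenvectors of the Hessian at that point, with eigenvalues of modulus at least $\mu$. For $x,x'$ in the cube with $x-x'\in V$,
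$$\|\nabla f_i(x)-\nabla f_i(x')\|\ge\mu\|x-x'\|/2.$$
Within the cube, each slice of $\{a_i\le u\}$ parallel to $V$ therefore has diameter at most $4u/\mu$. By Fubini's theorem, this set has volume at most $Cu^k\sigma^{d-k}$ in the cube. The suprema of the density of $x+\sigma Z$ over the cubes sum to at most $C\sigma^{-d}$, and the claim follows. ∎

### A.2 Proof of Lemma 1

Given $\mathcal F_t$, the variable $\|\hat g^t\|=H_ta^t_{I_t}/h^t_{I_t}$ has mean $S_t$ and variance $r_t$. Hence
$$r_t\le\mathbb E\big[(\|\hat g^t\|-H_t)^2\mid\mathcal F_t\big]=H_t\sum_i\frac{(a_i^t-h_i^t)^2}{h_i^t},$$
and $H_t\le NG$. Let $e_t':=\hat g^t\mathbf 1\{\|\hat g^t\|>2NG\}$, $e_t:=e_t'-\mathbb E[e_t'\mid\mathcal F_t]$ and $b_t:=\hat g^t-e_t$. Then $\|b_t\|\le3NG$ by (5). The bound on $e_t$ follows from $\|e_t'\|^2\le4(\|\hat g^t\|-H_t)^2$. ∎

### A.3 Proof of Lemma 2

We use the standard device of telescoping along the heat semigroup. Let $\psi_v(x):=\mathbb P(a_i(x+\sqrt vZ)\le u)$. For $0<v\le1$ we have $\psi_v\le\Psi_v:=\min\{1,Ku^kv^{-k/2}\}$. Writing $\psi_v(x)=\mathbb E\psi_{v/2}(x+\sqrt{v/2}\,Z)$ and differentiating the Gaussian kernel gives
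$$\nabla\psi_v(x)=\sqrt{2/v}\ \mathbb E\big[Z\,\psi_{v/2}(x+\sqrt{v/2}\,Z)\big],\qquad\|\nabla^2\psi_v\|\le C\Psi_{v/2}/v.\tag{7}$$
By Hölder's inequality with exponents $6$ and $6/5$, and since $k\le3$,
$$\|\nabla\psi_v\|\le Cv^{-1/2}\Psi_{v/2}^{1/6}\psi_v^{5/6}\le Cv^{-3/4}(\psi_v+u^k).$$
Thus $\log(\psi_v+u^k)$ is $Cv^{-3/4}$-Lipschitz.

Let $v_j:=2\sum_{j\le s<t}\alpha_s$, and let $j_0$ be the smallest $j\ge t/2$ with $v_j\le1$. Since $\beta\le1$, we have $v_{j_0}\ge c$ for large $t$. Put $\omega_j:=\mathbb E\psi_{v_j}(x_j)+u^k$, so that $\omega_{j_0}\le Cu^k$ and $\omega_t\ge\mathbb P(a_i^t\le u)$.

Integrating out $\xi_j$ gives $\omega_{j+1}=\mathbb E\psi_{v_j}(x_j-\alpha_jb_j-\alpha_je_j)+u^k$. We remove $b_j$ using the Lipschitz bound. We then remove the centered term $e_j$ using Taylor's formula, (7) and Lemma 1:
$$\omega_{j+1}\le\exp\big(C\alpha_jv_j^{-3/4}\big)\Big(\omega_j+C\alpha_j^2D_j\Psi_{v_j/2}/v_j\Big).$$
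Now $\sum_{j_0\le j<t}\alpha_jv_j^{-3/4}\le\frac12\int_0^1v^{-3/4}dv=2$. Also $v_j\ge2(t-j)\alpha_t$ and $\alpha_j\le2\alpha_t$. Unrolling the recursion proves the first claim. For the second,
$$\sum_{t\le T}\alpha_t^{-0.55}\delta_t\le\sum_{j\le T}\alpha_j^{0.45}(1+\log j)D_j,$$
and the coefficients of $D_j$ tend to zero. ∎

### A.4 Exceptional events

Let $W_t:=\lceil\alpha_t^{-2/3}\rceil$, so that $W_t\log t=o(t)$. We define three events.

- $\mathcal X_t$ occurs if $\|\sum_{j=s}^{t-1}\xi_j\|>\alpha_t^{1/7}$ for some $s\in[t-W_t,t)$. It also occurs if, for some $i$ and some $s\in[t/2,t-W_t]$, we have $h_i^s\ge\alpha_t^{3/5}$ but $i$ is not drawn during $[s,s+W_t)$.
- $\mathcal K_t$ occurs if $\|\sum_{j=s}^{t-1}\alpha_j\hat g^j\|>(12NG+2)\ell_t$ for some $s\in[t-W_t,t)$.
- $\mathcal B_t:=\mathcal K_t\cup\{H_t<S_0/2\}$. This event is $\mathcal G_t$-measurable.

**Lemma 5.**

*(a) $\mathbb P(\mathcal X_t)$ decays faster than every power of $t$.*

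*(b) Outside $\mathcal X_t\cup\mathcal K_t$, every $i$ with $h_i^t\ge\alpha_t^{3/5}$ has been drawn, and its last observed norm is within $C\alpha_t^{1/7}$ of $a_i^t$.*

*(c) $\sum_{t\le T}\alpha_t^{-0.55}\,\mathbb P(\mathcal B_t)$ is negligible.*

*Proof.* (a) The Gaussian sums have variance at most $C\alpha_t^{1/3}$ per coordinate. A union bound and (5) give
$$\mathbb P(\mathcal X_t)\le Ct\exp(-c\alpha_t^{-1/21})+Nt\exp(-c\alpha_t^{-1/15}).$$

(b) If $i$ had not been drawn during $[t-W_t,t)$, then $h_i^{t-W_t}=h_i^t$ and $\mathcal X_t$ would occur. Since its last draw, the iterate has therefore moved by at most $\alpha_t^{1/7}+C\ell_t$. Now apply Assumption 2.

(c) We have $\sum_{t-W_t\le j<t}\alpha_j\|b_j\|\le12NG\ell_t$. On $\mathcal K_t$, the martingale with increments $\alpha_je_j$ started at time $t-W_t$ must therefore exceed $\ell_t$ in norm. Doob's inequality gives
$$\mathbb P(\mathcal K_t)\le C\alpha_t^{4/3}\sum_{t-W_t\le j<t}D_j.$$
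Each $D_j$ appears for at most $C\alpha_j^{-2/3}$ values of $t$. Since $4/3-2/3>0.55$, this contribution is negligible.

If $H_t<S_0/2$, then some $i$ has $a_i^t-h_i^t\ge S_0/(2N)$. An entry is never smaller than the last observed norm. So for large $t$, outside $\mathcal X_t\cup\mathcal K_t$, part (b) forces $h_i^t<\alpha_t^{3/5}$. Then $(a_i^t-h_i^t)^2/h_i^t\ge c\alpha_t^{-3/5}$. By Markov's inequality this has probability at most $C\alpha_t^{3/5}D_t$, which is again a negligible contribution. ∎

### A.5 Large drops

From now on $i$ is fixed. Call its $n$-th draw *clipped* if $A_n<\theta Y_{n-1}$. Let $\vartheta:=\theta$ if $\theta>0$, and $\vartheta:=1/2$ otherwise. Call the draw an *$M$-drop* if $A_n<\vartheta Y_{n-1}$ and $Y_{n-1}\ge M\ell_{\tau_n}$.

**Lemma 6.** *There is a constant $M_0\ge4$ such that, for $M\ge M_0$, the expected number of $M$-drops up to time $T$ is at most $CQ_T/M+\mathsf{negl}$.*

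*Proof.* By Lemma 5(a), it suffices to count drops at large times $t=\tau_n$ at which $\mathcal X_t$ fails.

**Assigning drops.** Assign such a drop to the last unclipped draw $m<n$, taking $m=0$ if there is none. If $\theta=0$, then $m=n-1$. If $\theta>0$, then draws $m+1,\dots,n$ are clipped and $Y_{n-1}=\theta^{n-1-m}Y_m$. In both cases $n-m\le C\log t$, and the entry is at least $\ell_t\ge\alpha_t^{3/5}$ throughout $(\tau_m,t]$.

If $\tau_m<t/2$, then $[t/2,t)$ would contain $W_t$ consecutive steps without a draw of $i$, and $\mathcal X_t$ would occur. Hence $s:=\tau_m\ge t/2$, and so
$$Y_m=A_m,\qquad\lambda:=A_m/\ell_s\ge M/2,\qquad\Phi_m=\lambda^{-3},\qquad A_{m+1}<\vartheta A_m.$$
Each drop assigned to $m$ has $Y_{n-1}\ge\ell_s$, so there are at most $C\log\lambda\le C\log s$ of them. The draws $m$ for which $\mathcal K_{\tau_{m+1}}$ occurs thus contribute at most $C\sum_{t\le T}\mathbb P(\mathcal K_t)\log t$, which is negligible.

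**The remaining draws.** Condition on $\mathcal G_{s+1}$ and let $w:=\lceil\sqrt\lambda/\ell_s\rceil$. Since $\lambda\le G/\ell_s$, we have $w\le C\alpha_s^{-1/2}\le W_s$. By (5),
$$\mathbb P(\tau_{m+1}>s+w\mid\mathcal G_{s+1})\le e^{-c\lambda^{3/2}}.$$
Suppose instead that $\tau_{m+1}\le s+w$, that $\mathcal K_{\tau_{m+1}}$ fails, and that $A_{m+1}<\vartheta A_m$. Then some partial sum of $\xi_s,\dots,\xi_{s+w-1}$ has norm at least
$$(1-\vartheta)\lambda\ell_s/L-C\ell_s\ge c\lambda\ell_s,$$
provided $M_0$ is large. The total variance per coordinate is at most $4\sqrt\lambda\,\ell_s^2$. By the Gaussian maximal inequality, this has probability at most $Ce^{-c\lambda^{3/2}}$.

The expected number of remaining drops assigned to $m$ is therefore at most $Ce^{-c\lambda^{3/2}}\log\lambda\le C\lambda^{-4}\le C\Phi_m/M$. Summing over $m$ finishes the proof. ∎

### A.6 Proof of Lemma 3

We split the sum into the periods $(\tau_n,\tau_{n+1}]$, during which the entry equals $Y_n$. The period $n=0$ contributes a constant in expectation.

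For $n\ge1$, write $s=\tau_n$, $\tau=\tau_{n+1}$, $h=Y_n$ and $q=h/(NG)$. Expectations in the next two paragraphs are conditional on $\mathcal G_{s+1}$. By (5), $\mathbb E(\tau-s)\le1/q$. Since $h=A_n$ unless the draw is clipped,
$$\mathbb E\sum_{s<t\le\tau}\frac{(a_i^t-h)^2}h\le\frac2h\,\mathbb E\sum_{s<t\le\tau}(a_i^t-A_n)^2+2NG\,\mathbf 1\{n\text{ is clipped}\}.\tag{8}$$
By Assumption 1, the first term on the right is at most $C/h^2$.

For a second bound on this term, let $\phi(x):=\sqrt{1+\|x-x_s\|^2}-1$. This function is 1-Lipschitz, its Hessian has norm at most one, and $(a_i(x)-A_n)^2\le C\phi(x)$. Put $U_t:=\mathbb E[\mathbf 1\{\tau\ge t\}\phi(x_t)]$. By (5), for $t>s$,
$$U_{s+1}\le\tfrac12\alpha_s^2\|\hat g^s\|^2+d\alpha_s,\qquad U_{t+1}\le(1-q)U_t+(NG+d)\,\alpha_s\,\mathbb P(\tau\ge t).$$
Unrolling gives $\sum_{t>s}U_t\le U_{s+1}/q+C\alpha_s/q^2$. Also $\|\hat g^s\|=H_sA_n/Y_{n-1}\le NGh/Y_{n-1}$. Combining the two bounds, the first term on the right of (8) is at most
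$$C\Phi_n+C\alpha_s^2/Y_{n-1}^2.$$
The last summand is at most $C\Phi_{n-1}$ if $n\ge2$, and at most $C$ if $n=1$.

Finally, a clipped draw is either an $M_0$-drop or has $Y_n<M_0\ell_{\tau_n}$, in which case $\Phi_n\ge c$. Summing (8) over all $n$ with $\tau_n\le T$ and applying Lemma 6 proves the claim. ∎

### A.7 Proof of Lemma 4

For $\eta\in(0,1]$, call the $n$-th draw *deep* if $Y_n<\eta\ell_{\tau_n}$, and *shallow* otherwise. We show that, for a suitable $\eta$, each kind contributes at most
$$Q_T/4+C\sum_{t\le T}\rho_k(\alpha_t)+\mathsf{negl}$$
to $Q_T$. This suffices because $Q_T<\infty$.

**Shallow draws, for any fixed $\eta$.** A shallow draw at time $t$ has
$$\Phi_n\le\eta^{-3}\alpha_t\max\{a_i^t,\ell_t\}^{-3}\le\eta^{-3}.$$
The draws on $\mathcal B_t$ contribute a negligible amount by Lemma 5(c). By Lemma 6, the $M$-drops contribute at most $Q_T/4+\mathsf{negl}$ if $M=M(\eta)$ is large.

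Every other draw has $p_i^t\le2h_i^t/S_0\le CM\max\{a_i^t,\ell_t\}$. Conditioning on $\mathcal F_t$, such draws contribute at most
$$CM\eta^{-3}\sum_{t\le T}\alpha_t\,\mathbb E\max\{a_i^t,\ell_t\}^{-2}.$$
By Lemma 2,
$$\alpha_t\,\mathbb E\max\{a_i^t,\ell_t\}^{-2}\le\alpha_t+2\alpha_t\int_{\ell_t}^1\frac{\mathbb P(a_i^t\le u)}{u^3}\,du\le C\rho_k(\alpha_t)+C\ell_t\delta_t,$$
and the last terms have a negligible sum.

**Deep draws, $\theta=0$.** Here $k=3$, and we take $\eta=1$. It is enough to bound $\sum_t\mathbb E[p_i^t\,\Phi(a_i^t,\alpha_t)]$. Suppose a random variable $a$ satisfies $\mathbb P(a\le u)\le\Gamma u^3$ for all $u$, where $\Gamma\ge1$. Then for $\alpha\le1/2$,
$$\mathbb E\Phi(a,\alpha)\le\alpha+\Gamma\int_0^1|\partial_u\Phi(u,\alpha)|\,u^3du\le C\Gamma\alpha\log(1/\alpha).\tag{9}$$
There are three cases.

- On $\mathcal X_t$, Hölder's inequality and (5) give the bound $(\mathbb E(a_i^t)^{-5/2})^{4/5}\,\mathbb P(\mathcal X_t)^{1/5}\le C\alpha_t^{-1}\mathbb P(\mathcal X_t)^{1/5}$. This is summable.
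- On $\mathcal B_t$, we condition on $\mathcal G_t$ and use (9) with $\Gamma=C\alpha_t^{-3/2}$. This gives $C\alpha_t^{-1/2}\log(1/\alpha_t)\,\mathbb P(\mathcal B_t)$, whose sum is negligible.
- Outside both events, Lemma 5(b) shows that $a_i^t<\ell_t$ implies $h_i^t\le C\alpha_t^{1/7}$, and hence $p_i^t\le C\alpha_t^{1/7}$. By Lemma 2 we may use (9) with $\Gamma=C(1+\delta_t\alpha_t^{-3/2})$. The deep draws therefore contribute at most $C\alpha_t^{1/7}\log(1/\alpha_t)(\alpha_t+\alpha_t^{-1/2}\delta_t)$ at time $t$. The sum is at most $C\sum_{t\le T}\alpha_t+\mathsf{negl}$.

**Deep draws, $\theta>0$.** Since $Y_n\ge\theta Y_{n-1}$, we have $\Phi_n\le\theta^{-3}\Phi_{n-1}$ for $n\ge2$. Define
$$\mathcal E_n:=\{A_n<\eta\sqrt{\alpha_{\tau_n}}\},\qquad\mathcal E_n':=\{Y_n<\eta\ell_{\tau_n},\ H_{\tau_n}\ge S_0/2\}.$$
A deep draw at time $t$ outside $\mathcal E_n\cup\mathcal E_n'$ occurs on $\mathcal B_t$ and has $\Phi_n\le\eta^{-3}\alpha_t^{-1/2}$. Such draws contribute a negligible amount.

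Write $s=\tau_{n-1}$ and $h=Y_{n-1}$, suppose that $s$ is large, and condition on $\mathcal G_{s+1}$. Both $\{\tau_n\ge t\}$ and $p_i^t$ are $\mathcal G_t$-measurable, so (5) gives
$$\mathbb P(\mathcal E_n)\le C\eta^k\sum_{t>s}\mathbb E[\mathbf 1\{\tau_n\ge t\}\,p_i^t]=C\eta^k.$$
Next, with $\mathcal T:=\{t>s:\theta h<\eta\ell_t\}$,
$$\mathbb P(\mathcal E_n')\le\frac{2h}{S_0}\sum_{t\in\mathcal T}\mathbb P(\tau_n\ge t,\ a_i^t<\eta\ell_t).\tag{10}$$
If $\mathcal T$ is nonempty then $h\le C\eta$. Let $w:=\lceil\eta/h\rceil$. The times $t\le s+w$ contribute at most $Chw\le C\eta$ to (10).

For $t\in\mathcal T$ with $t>s+w$, let $w_t:=\lceil\theta/\ell_t\rceil$, and note that $w_t\le w$. The Gaussian part of $x_t-x_{t-w_t}$ has variance between $2\theta\ell_t^2$ and $1$ per coordinate. By (5), the gradient part has conditional expected norm at most $C\ell_t^2$. Assumption 4 at level $2\eta\ell_t$ and Markov's inequality at level $\eta\ell_t/L$ give
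$$\mathbb P(a_i^t<\eta\ell_t\mid\mathcal F_{t-w_t})\le C\eta^k+C\ell_s/\eta.$$
In (10), enlarge $\{\tau_n\ge t\}$ to $\{\tau_n\ge t-w\}$, which belongs to $\mathcal F_{t-w_t}$. Since $\sum_{t>s+w}\mathbb P(\tau_n\ge t-w)\le NG/h$, we obtain
$$\mathbb P(\mathcal E_n\cup\mathcal E_n')\le C(\eta^k+\eta+\ell_s/\eta).$$

Choose $\eta$, and then $s_0$, so that this is at most $\theta^3/4$ for $s\ge s_0$. The draws in $\mathcal E_n\cup\mathcal E_n'$ with $\tau_{n-1}\ge s_0$ then contribute at most $Q_T/4$. The draws with $\tau_{n-1}<s_0$ have $n\le s_0$ and $Y_n\ge\theta^{s_0}Y_0$, so they contribute a constant. ∎

## Appendix B: Lower bounds

### B.1 Proof of Proposition 2

On $\{I_{t-1}=1\}$ we have $c_t(p^t)\ge(a_1^t)^2h_2^{t-1}/a_1^{t-1}$. By (5), $\mathbb E[(a_1^t)^2\mid\mathcal G_t]\ge c\alpha_t$. Therefore
$$\mathbb Ec_t(p^t)\ge c\alpha_t\,\mathbb E\Big[p_1^{t-1}h_2^{t-1}\ \mathbb E[1/a_1^{t-1}\mid\mathcal G_{t-1}]\Big].$$
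The product $p_1^{t-1}h_2^{t-1}$ is almost surely positive. The norm $a_1$ is at most $L$ times the distance to the hyperplane, and $x_{t-1}$ is a nondegenerate Gaussian given $\mathcal G_{t-1}$. So the inner expectation is infinite. Since $S_t\le NG$, the claim follows. ∎

### B.2 Time spent near the zeros

On the instance (6), let $y_t$ be the $y$-component of $x_t$. Write $a(y):=a_1(x)=a_2(x)$ and $a^t:=a(y_t)$. The function $a$ is the norm of the coordinatewise sine of $y$. It is 1-Lipschitz and vanishes on $\pi\mathbb Z^k$. We include the sampler's seed in $\mathcal F_t$. We may assume that all probabilities are positive, since otherwise the regret is infinite.

Fix a large $m$ and put
$$\alpha:=\alpha_m,\qquad\bar R:=\frac1m\sum_{m\le t<4m}\mathbb Er_t.$$
On this block, $\alpha/4\le\alpha_t\le\alpha$. Each part of Theorem 2 follows by bounding $\bar R$ from below and summing over the disjoint blocks $m=4^j$. The bounds we need tend to zero with $m$, so we may assume $\bar R\le1$.

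**Lemma 7.** *For $0<u\le1/4$,*
$$\frac1m\sum_{2m\le t<3m}\mathbb P(u\le a^t\le2u)\ge cu^k-C\alpha\log(2+u^2/\alpha).$$

*Proof.* Let $\chi_v(y):=\mathbb P(u\le a(y+\sqrt vZ)\le2u)$, and define $v_j$ and $j_0$ as in A.3. The set $\{u\le a\le2u\}$ is periodic and has volume at least $cu^k$ in each period cell. Hence $\chi_{v_{j_0}}\ge cu^k$ everywhere.

The $y$-component of $\hat g^j$ has conditional mean zero and second moment at most $C+\mathbb Er_j$. Taylor's formula and the Hessian estimate in (7) give
$$\mathbb E\chi_{v_{j+1}}(y_{j+1})\ge\mathbb E\chi_{v_j}(y_j)-\frac{C\alpha(1+\mathbb Er_j)}{t-j}\min\Big\{1,\Big(\frac{u^2}{(t-j)\alpha}\Big)^{k/2}\Big\}.$$
Sum over $j_0\le j<t$ and then over $t$. The claim follows from $\bar R\le1$ and from
$$\sum_{n\ge1}n^{-1}\min\{1,(b/n)^{k/2}\}\le C\log(2+b).\qquad\blacksquare$$

### B.3 Proof of Theorem 2

Let $q(y):=2a(y)/(1+2a(y))$ and $\pi_t:=p_1^t+p_2^t$. By (2), the Cauchy–Schwarz inequality and $S_t\ge1$,
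$$r_t\ge\frac{(q(y_t)-\pi_t)^2}{\pi_t}.\tag{11}$$

**Part (a).** Let $M$ be a large constant, let $M\alpha^{1/3}\le u\le1/200$, and put $n:=\lfloor1/(48u)\rfloor$. We claim that for $s\in[2m,3m)$, on the event $\{u\le a^s\le2u\}$,
$$\mathbb E\Big[\sum_{s\le t<s+n}r_t\,\mathbf 1\{u/2\le a^t\le3u\}\ \Big|\ \mathcal F_s\Big]\ge\frac{c\alpha}{u^3}.\tag{12}$$

Condition on $\mathcal F_s$. As long as only index 3 is drawn, the feedback is constant, so $\pi_t$ follows a deterministic sequence $\bar\pi_t$. The event $\{I_s=\dots=I_{t-1}=3\}$ has probability $w_t:=\prod_{s\le j<t}(1-\bar\pi_j)$, and is independent of the injected noise. Given this event, $y_t$ is distributed as $y_s+\sigma_tZ$, where
$$(t-s)\alpha/2\le\sigma_t^2\le\alpha/u\le u^2/M^3.$$

On the ball of radius $u/2$ around $y_s$, we have $u/2\le a\le3u$ and $\|\nabla^2q\|\le C/u$. Also $\|\nabla q(y_s)\|\ge1$, because $\|\nabla a\|^2\ge1-a^2$. Let $e$ be the direction of $\nabla q(y_s)$. The two events $\{\|Z\|\le2,\ \pm\langle e,Z\rangle\ge1\}$ each have probability at least $c$. For large $M$, on these events $y_t$ lies in the ball and
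$$\pm\big(q(y_t)-q(y_s)\big)\ge\sigma_t/2.$$
So on one of them, $|q(y_t)-\bar\pi_t|\ge\sigma_t/2$. By (11), the $t$-th term of (12) is at least

- $cw_t\sigma_t^2/u$ if $\bar\pi_t\le12u$;
- $cw_t\bar\pi_t$ if $\bar\pi_t>12u$, since $q\le6u$ on the ball.

If the times of the second kind have $\sum w_t\bar\pi_t\ge1/4$, then the left side of (12) is at least $c\ge c\alpha/u^3$. Otherwise
$$1-w_t=\sum_{s\le j<t}w_j\bar\pi_j\le\tfrac14+12un\le\tfrac12$$
throughout the window. Every term is then at least $c\sigma_t^2/u$, and the sum is at least $cn^2\alpha/u$. This proves (12).

Now sum (12) over $s$. Each time $t$ is counted at most $n$ times. Whenever the error term in Lemma 7 is $o(u^k)$, we get
$$\frac1m\sum_{m\le t<4m}\mathbb E\big[r_t\mathbf 1\{u/2\le a^t\le3u\}\big]\ge c\alpha u^{k-2}.$$
For $k\ge3$, take $u=1/200$. For $k\le2$, add these bounds over all $u=8^{-j}/200\ge M\alpha^{1/3}$, whose ranges $[u/2,3u]$ are disjoint. In every case $\bar R\ge c\rho_k(\alpha)$.

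**Part (b).** Let $\varepsilon\asymp\alpha^{1/6}$ be a lower bound for all probabilities in the block, and let $u=\varepsilon/4$. On $\{a^t\le2u\}$ we have $q(y_t)\le\varepsilon\le\pi_t/2$, so $r_t\ge\varepsilon/2$ by (11). Since $k\le4$, the error term in Lemma 7 is $o(u^k)$. Hence $\bar R\ge c\alpha^{(k+1)/6}$.

**Part (c).** Since $h_3^t\in\{h_3^1,1\}$, we have $p_3^t\ge c$ and $ch_1^t\le p_1^t\le C_0h_1^t$ for a constant $C_0$. Define
$$\kappa_n:=\frac1{4C_0n},\qquad P_n:=\frac1m\sum_{2m\le s\le7m/2}\mathbb P(h_1^s\le\kappa_n).$$
An entry $h_1^s\le\kappa_n$ survives the next $n$ steps with probability at least $3/4$.

*Small entries are costly.* Let $\alpha^{-2/3}\le n\le\epsilon_0/\alpha$, where the constant $\epsilon_0$ is small enough that $n\le m/4$. Condition on $\mathcal F_s$, with $h_1^s\le\kappa_n$. The Gaussian part of $y_{s+n}-y_s$ has variance $\sigma^2\in[n\alpha/2,2n\alpha]$ per coordinate. By Assumption 4, there is a constant $c_0$ with
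$$\mathbb P(a(y_s+\sigma Z)\le2c_0\sigma)\le1/4.$$
The gradient part has expected norm at most $C\sigma^2$. For small $\epsilon_0$, it exceeds $c_0\sigma$ with probability at most $1/4$.

So with probability at least $1/4$, we have both $a^{s+n}\ge c_0\sigma$ and $p_1^{s+n}\le1/(4n)$. Since $1/n=o(\sigma)$, (2) then gives $r_{s+n}\ge cn^2\alpha$. Summing over $s$,
$$P_n\le\frac{C\bar R}{n^2\alpha}.\tag{13}$$

*Small entries occur.* Let $n_1:=\lfloor\epsilon_0/\alpha\rfloor$ and $n_2:=\lceil\alpha^{-2/3}\rceil$. Fix a large constant $M$, and for $s\in[2m,3m)$ let
$$\mathcal A_s:=\{a^s\le2M\sqrt\alpha,\ h_1^s>\kappa_{n_2}\}.$$
Lemma 7 with $k=2$ and $u=M\sqrt\alpha$ gives $\frac1m\sum_s\mathbb P(\mathcal A_s)\ge c\alpha-P_{n_2}$. Starting from $\mathcal A_s$, consider the following events in order.

1. $I_s=3$. This has conditional probability at least $c$.
2. $a^{s+1}\le\kappa_{n_1}$. This has conditional probability at least $c\kappa_{n_1}^2/\alpha\ge c\alpha$, because $y_s$ is within $C\sqrt\alpha$ of $\pi\mathbb Z^2$.
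3. $I_{s+1}=1$. This has conditional probability at least $c\kappa_{n_2}\ge c\alpha^{2/3}$.
4. Index 1 is not drawn during the next $n_1$ steps. This has conditional probability at least $3/4$.

When all four occur, $h_1^t\le\kappa_{n_1}$ during those $n_1$ steps. The stretches arising from different $s$ are disjoint, since each begins just after a draw of index 1 and contains no such draw. Hence
$$P_{n_1}\ge cn_1\alpha^{5/3}(c\alpha-P_{n_2}).$$
Applying (13) to $P_{n_1}$ and $P_{n_2}$ yields $C\bar R\alpha\ge c\alpha^{5/3}-C\bar R\alpha$. Therefore $\bar R\ge c\alpha^{2/3}$, which completes the proof. ∎
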